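\documentclass{amsproc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rmax}{\mathbb{R}_{\max}}
\newcommand{\rbar}{\overline{\R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\HC}{{\rm (HC)}}
\newcommand{\IC}{{\rm (IC)}}
\newcommand{\AC}{{\rm (HC,IC)}}
\newcommand{\NEW}[1]{{\em #1}}
\newcommand{\set}[2]{\{#1\mid #2\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{pty}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Optimal Assignment Problem for an Exchangeable Matrix]
{The Optimal Assignment Problem for an Exchangeable Matrix:\\
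Strong Law and Strong Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60F15; Secondary 90B80, 49Q22, 15A15, 15A80}

\begin{abstract}
The value of the optimal assignment problem of a square matrix is its
max-plus permanent. We consider the leading $n\times n$ blocks of the
infinite random matrix $b(X_i,Y_j,U_{ij})$, built from three independent
i.i.d.\ families and from an arbitrary measurable kernel $b$ with values
in $\R\cup\{-\infty\}$. We give a necessary and sufficient condition for
this value, divided by $n$, to have a finite almost sure limit. We do the
same for the logarithm of the normalised classical permanent. No
continuity, boundedness or moment assumption is made. The condition
consists of a strict Hall inequality, the integrability of a function
measuring the isolation of a row or column, and the finiteness of a dual
problem, whose value is the limit. For a Borel kernel $b(x,y)$, the
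max-plus limit may be smaller than the value of the Monge-Kantorovich
problem. We show that this requires an uncountable Borel submatrix which
is strongly regular, in the sense of Butkovi\v{c} and Hevery, with a
uniform gap. For real valued kernels, any such submatrix does produce a
discrepancy for some marginals. Such a submatrix exists if and only if
some Moreau conjugate fails to be universally measurable.
\end{abstract}
\maketitle

\section{Introduction}

For an $n\times n$ matrix $C=(c_{ij})$ with entries in
$\rmax=\R\cup\{-\infty\}$, set
\[
\per_0C=\max_\sigma\sum_{i}c_{i\sigma(i)},\qquad
\per_1C=\log\Big(\frac1{n!}\sum_\sigma\exp\sum_ic_{i\sigma(i)}\Big),
\]
where $\sigma$ runs over the permutations of $\{1,\dots,n\}$. The first
number is the value of the optimal assignment problem, that is, the
max-plus permanent of $C$. The second is the logarithm of the normalised
classical permanent of the nonnegative matrix $(e^{c_{ij}})$.

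By a theorem of Butkovi\v{c} and Hevery~\cite{BH}, a real matrix has a
single optimal permutation exactly when it is \NEW{strongly regular}.
This means that, after permuting its columns and adding constants to its
rows and columns, it vanishes on the diagonal and is negative elsewhere.
Akian, Gaubert and Kolokoltsov~\cite{AGK} extended this theorem to a
class of countable matrices. They were motivated by the Monge-Kantorovich
problem, seen as the assignment problem of an infinite state space.

One may ask in what sense the latter problem is really a limit of
assignment problems. Given a kernel $b(x,y)$ and two probability measures,
draw independent samples $(X_i)$ and $(Y_j)$ from these measures, and let
$B_n$ be the leading $n\times n$ block of the countable matrix
$(b(X_i,Y_j))$. When does $n^{-1}\per_0B_n$ converge? When is the limit
the Monge-Kantorovich value? If $b$ is bounded and continuous, the answer
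to both questions is ``always'', by the stability of optimal
plans~\cite[Chapter~5]{Vi}. If $b$ is unbounded, or if some pairs are
forbidden, a single row may ruin the assignment. If $b$ is discontinuous,
the limit may be wrong: for the indicator function of the diagonal of
$[0,1]^2$ and Lebesgue marginals, it is $0$ instead of $1$.

We answer here the first question completely, for almost sure convergence
to a finite limit (Theorems~\ref{th1} and~\ref{th2}). The criterion
applies to both permanents, and to every ergodic random matrix whose law is
invariant under permutations of the rows and of the columns. When $b$
depends only on $x$, it is Kolmogorov's strong law of large numbers with
its converse. When $b$ takes only the values $0$ and $-\infty$, it tells
exactly which dense inhomogeneous random bipartite graphs eventually have a
perfect matching, and it counts these matchings to exponential order.

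Strong regularity enters with the second question. Theorem~\ref{th3} shows
that the example of the diagonal is the only source of a wrong limit: the
kernel must contain an uncountable, uniformly strongly regular submatrix.
The absence of such submatrices turns out to be equivalent to the
universal measurability of the Moreau conjugate of \emph{every} function.
In particular, lower semicontinuity of a Borel kernel in one of its two
variables is enough to identify the limit.

Several special cases and related results are known. Much work has been
devoted to rates of convergence, for smooth costs~\cite{MN}, for bounded
continuous costs~\cite{HSM}, and for finite costs satisfying moment
conditions~\cite{SH}. The example of the diagonal is pointed out
in~\cite{MN}. Bochi, Iommi and Ponce~\cite{BIP} proved the strong law for
$\per_1$ when the entries are bounded, in the wider class of stationary
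ergodic matrices. Our limit for $\per_1$ is the logarithm of their scaling
mean. The max-plus dual problem used below, in which the constraints hold
only almost everywhere, was studied for nonnegative kernels by Vershik,
Zatitskiy and Petrov~\cite{VZP}, who proved the corresponding duality
theorem. For graphs sampled from a graphon, Hladk\'y, Hu and
Piguet~\cite{HHP} found the asymptotic size of a largest matching. Garbe,
Hladk\'y and Piga~\cite{GHP} characterised the graphons whose random graphs
are Hamiltonian with probability tending to one. Their conditions, which
restrict small degrees and exclude an obstruction of Hall type, are the
closest to ours. Conditions of Hall type were also used for infinite costs
by Artstein-Avidan, Sadovsky and Wyczesany~\cite{ASW}. We know of no
earlier necessary and sufficient condition for general kernels.

To prove convergence, we sample a nearly optimal partial plan and complete
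it with the help of a small reserve of mass. This is a fractional form of
the absorbing method~\cite{RRS}. The use of partial plans in duality
follows Beiglb\"ock, L\'eonard and Schachermayer~\cite{BLS}. The difficulty
in the converse is that a very bad row might be compensated by a very large
cofactor. We exclude this by combining exchangeability with a last exit
decomposition.

Section~\ref{sec-prelim} contains the definitions and the comparison of
permanents with convex programs. The results are stated in
Section~\ref{sec-main} and proved in Sections~\ref{sec-compl}
to~\ref{sec-minor}.

\section{Assumptions and preliminary results}\label{sec-prelim}

Let $(X,\mu)$, $(Y,\nu)$ and $(U,\lambda)$ be standard Borel probability
spaces, and let $m=\mu\otimes\nu\otimes\lambda$ on
$\Omega=X\times Y\times U$. A \NEW{kernel} is a measurable map
$b:\Omega\to\rmax$. Functions on $X$ or $Y$ are also viewed as functions
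on $\Omega$, and integrals are taken with respect to $m$ unless otherwise
indicated. We agree that $0\cdot(-\infty)=0\log0=0$. An $n\times n$
matrix is viewed as a kernel, with $X=Y=\{1,\dots,n\}$, uniform measures,
and $U$ reduced to a point.

Let $X_i$, $Y_j$, $U_{ij}$, for $i,j\geq1$, be independent random variables
with respective laws $\mu$, $\nu$, $\lambda$. We set
$\omega_{ij}=(X_i,Y_j,U_{ij})$, $b_{ij}=b(\omega_{ij})$, and
\[
B_n=(b_{ij})_{1\leq i,j\leq n},\qquad P^h_n=\frac1n\per_hB_n,\qquad
h\in\{0,1\}.
\]
By the Aldous-Hoover theorem~\cite[Chapter~7]{Ka}, every ergodic separately
exchangeable matrix has the law of such a matrix $(b_{ij})$. The
multiparameter ergodic theorem~\cite[Chapter~6]{Kr} gives
\begin{equation}\label{e-erg}
\frac1{n^2}\sum_{i,j\leq n}F(\omega_{ij})\longrightarrow\int F
\quad\text{almost surely (a.s.), for all }F\in L^1(m).
\end{equation}

We define the \NEW{isolation} of $x\in X$ by
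\[
\rho(x)=\min\set{M\in\{1,2,\dots\}}
{(\nu\otimes\lambda)\{b(x,\cdot,\cdot)\geq-M\}\geq1/M},
\]
with $\min\emptyset=+\infty$. The inequality in this definition holds for
all $M\geq\rho(x)$. Thus $\rho(x)$ is roughly the size $n$ from which a
row of type $x$ has an entry larger than $-n$. The isolation $\rho(y)$ of
$y\in Y$ is defined symmetrically. We shall use the following two
conditions.
\begin{itemize}
\item[\HC] If $A\subset X$ and $A'\subset Y$ have positive measure, and
$b=-\infty$ almost everywhere (a.e.) on $A\times A'\times U$, then
$\mu(A)+\nu(A')<1$.
\item[\IC] $\|\rho\|:=\int_X\rho\,d\mu+\int_Y\rho\,d\nu$ is finite.
\end{itemize}
Condition \HC\ is a strict Hall condition. For a finite matrix, it is full
indecomposability. It holds for every real valued kernel, and both
conditions hold when $b$ is bounded from below.

We next introduce the limit problems. For a measurable function $w$, let
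\[
N_0(w)=\operatorname{ess\,sup}w,\qquad N_1(w)=\log\int e^w.
\]
These functionals are convex and order preserving, they commute with the
addition of constants, and they are lower semicontinuous for a.e.\
convergence. The \NEW{dual value} of $b$ is
\begin{equation}\label{e-dual}
\Lambda_h(b)=\inf_{f\in L^1(\mu),\;g\in L^1(\nu)}
\Big(\int f+\int g+N_h(b-f-g)\Big).
\end{equation}
So $\Lambda_0(b)<+\infty$ means that $b\leq f+g$ a.e.\ for some integrable
$f,g$, and $\Lambda_1(b)<+\infty$ means that $e^{b-f-g}$ is integrable for
some integrable $f,g$.

\begin{definition}
A \NEW{density} is a nonnegative function $k\in L^1(m)$. Its mass is
$|k|=\int k$, and its marginals are $k_X=\int k\,d\nu\,d\lambda$ and
$k_Y=\int k\,d\mu\,d\lambda$. It is a \NEW{plan} if $k_X=k_Y=1$, and a
\NEW{subplan} if $k_X,k_Y\leq1$. It is \NEW{admissible} if
$kb^-+hk\log^+k$ is integrable, and its value is then
\[
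J_h(k)=\int(bk-hk\log k)\in\R\cup\{+\infty\}.
\]
It is \NEW{simple} if $k$ is bounded and $bk$ is integrable. The
\NEW{primal value} $S_h(b)$ is the supremum of $J_h$ over admissible plans.
\end{definition}

The functional $J_h$ is concave. The number $S_0(b)$ is the value of the
transportation problem restricted to absolutely continuous plans, and
$S_1(b)$ is the value of its entropic regularisation.

\begin{pty}\label{p-weak}
Let $k$ be an admissible density with bounded marginals, and let $f,g$ be
integrable, with $N_h(b-f-g)\leq0$. Then
\[
J_h(k)\leq\int fk_X+\int gk_Y-h|k|\log|k|.
\]
In particular, $S_h(b)\leq\Lambda_h(b)$.
\end{pty}
\begin{proof}
Let $w=b-f-g$. If $h=0$, then $\int wk\leq0$. If $h=1$ and $|k|>0$,
Jensen's inequality gives
$\int k\log(e^w/k)\leq|k|\log(|k|^{-1}\int e^w)\leq-|k|\log|k|$.
\end{proof}

The next two propositions are the only places where we need inequalities
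for classical permanents.

\begin{proposition}\label{p-lower}
Every $n\times n$ matrix $C$ over $\rmax$ satisfies
$n^{-1}\per_hC\geq S_h(C)$.
\end{proposition}
\begin{proof}
For $h=0$, this holds because bistochastic matrices are convex combinations
of permutation matrices. Let $h=1$. Replacing the entries $-\infty$ by $-M$
and letting $M\to\infty$, we may suppose that $C$ is real. By Sinkhorn's
theorem~\cite{Si}, $e^{c_{ij}}=e^{f_i+g_j}d_{ij}$ for some bistochastic
matrix $(d_{ij})$. The permanent of a bistochastic matrix is at least
$n!/n^n$, see~\cite{Eg,Fa}. Hence
\[
\frac1n\per_1C\geq\frac1n\sum_i(f_i+g_i)-\log n.
\]
Since $N_1(C-f-g)=-\log n$, the right hand side is at least $\Lambda_1(C)$,
and so at least $S_1(C)$.
\end{proof}

\begin{proposition}\label{p-upper}
For every kernel, $\limsup_nP^h_n\leq\Lambda_h(b)$ a.s.
\end{proposition}
\begin{proof}
Let $f,g$ be integrable, and suppose that $w=b-f-g$ satisfies
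$N_h(w)<+\infty$. We have
\[
\per_hB_n=\sum_{i\leq n}(f(X_i)+g(Y_i))+\per_h(w(\omega_{ij}))_{i,j\leq n}.
\]
It suffices to show that the last term, divided by $n$, has an upper limit
at most $N_h(w)$. This is clear for $h=0$.

For $h=1$, set $a_{ij}=e^{w(\omega_{ij})}$. Bregman's inequality~\cite{Br}
bounds the permanent of a $0$-$1$ matrix with row sums $d_i$ by
$\prod_i\gamma(d_i)$, where $\gamma(d)=(d!)^{1/d}$ and $\gamma(0)=0$. As
in~\cite{So}, we write $a_{ij}=\int_0^\infty\one_{\{a_{ij}>t\}}dt$ and use
the linearity of the permanent in each row, to get
\[
\per(a_{ij})\leq\prod_{i\leq n}\int_0^\infty
\gamma\big(\#\set{j\leq n}{a_{ij}>t}\big)\,dt.
\]
For $\delta>0$, Stirling's formula gives a constant $c_\delta$ such that
$\gamma(d)\leq(1+\delta)d/e+c_\delta$. We use this bound for $t\leq M$, and
the bound $\gamma(d)\leq d$ for $t>M$. The arithmetic-geometric mean
inequality and $n!\geq(n/e)^n$ yield
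\[
\Big(\frac{\per(a_{ij})}{n!}\Big)^{1/n}\leq
\frac{1+\delta}{n^2}\sum_{i,j}a_{ij}+\frac{ec_\delta M}n
+\frac e{n^2}\sum_{i,j}(a_{ij}-M)^+.
\]
We conclude by~\eqref{e-erg}, letting $n\to\infty$, then $M\to\infty$ and
$\delta\to0$.
\end{proof}

We finally consider a Borel kernel $b:X\times Y\to\rmax$, the space $U$
being a point. Its \NEW{Monge-Kantorovich value} $V(b,\mu,\nu)$ is the
supremum of $\int b\,d\pi$ over all the probability measures $\pi$ with
marginals $\mu,\nu$ such that $\int b^-d\pi<\infty$. Clearly
$S_0(b)\leq V(b,\mu,\nu)$. The \NEW{Moreau conjugate} of an arbitrary
function $f:Y\to\rbar$ is
\[
Bf(x)=\sup_{y\in Y}\big(b(x,y)-f(y)\big),
\]
where $-\infty$ is absorbing. A function on $X$ is \NEW{universally
measurable} if it is measurable for the completion of every Borel
probability measure.

\begin{definition}\label{d-minor}
An \NEW{uncountable minor} of $b$ is a matrix $(b(x_s,y_{s'}))_{s,s'\in S}$,
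where $S$ is an uncountable standard Borel space and the maps
$s\mapsto x_s$ and $s\mapsto y_s$ are Borel. It is \NEW{uniformly strongly
regular} if there exist $t>0$ and Borel functions $\phi,\psi:S\to\R$ such
that
\[
b(x_s,y_s)=\phi_s+\psi_s,\qquad
b(x_s,y_{s'})\leq\phi_s+\psi_{s'}-t\quad\text{for all }s\neq s'.
\]
It has a \NEW{uniformly unique assignment} if its diagonal entries are
finite and there exists $t>0$ such that
\begin{equation}\label{e-gap}
\sum_{s\in F}b(x_s,y_{\sigma(s)})\leq\sum_{s\in F}b(x_s,y_s)-t\,\#F
\end{equation}
for all finite $F\subset S$ and all permutations $\sigma$ of $F$ without
fixed points.
\end{definition}

In the terminology of~\cite{AGK}, the first property is similarity to a
strongly normal kernel, with the additional requirement of a uniform gap.
It implies the second property by summation.

\section{Main results}\label{sec-main}

\begin{theorem}\label{th1}
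Let $b:\Omega\to\rmax$ be any kernel and let $h\in\{0,1\}$. The following
assertions are equivalent.
\begin{itemize}
\item[(i)] $\limsup_n|P^h_n|<\infty$ almost surely.
\item[(ii)] $P^h_n$ converges almost surely to a real constant.
\item[(iii)] Conditions \AC\ hold and $\Lambda_h(b)<+\infty$.
\end{itemize}
\end{theorem}

The second theorem identifies the limit. It also contains a duality theorem
and a scaling theorem for kernels with forbidden pairs.

\begin{theorem}\label{th2}
Let $b$ satisfy \AC\ and let $h\in\{0,1\}$. Then, almost surely,
\[
\lim_{n\to\infty}P^h_n=\Lambda_h(b)=S_h(b)\in\R\cup\{+\infty\}.
\]
If this value is finite, the infimum in~\eqref{e-dual} is attained. If it
is finite and $h=1$, there are integrable functions $f,g$ such that
$e^{b-f-g}$ is a plan.
\end{theorem}

\begin{ex}
Let $b$ be a real function of $x$ alone, so that $P^h_n$ is the mean of
$b(X_1),\dots,b(X_n)$. Condition \IC\ says that $b^-$ is integrable, and
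$\Lambda_h(b)<+\infty$ says that $b^+$ is integrable. We recover
Kolmogorov's theorem.
\end{ex}

\begin{ex}
Let $W:X\times Y\to[0,1]$ be measurable, and join $i$ to $j$ with
probability $W(X_i,Y_j)$. This corresponds to $U=[0,1]$, with $b=0$ if
$u<W(x,y)$ and $b=-\infty$ otherwise. By Theorem~\ref{th1}, the resulting
bipartite graph on $n+n$ vertices a.s.\ has a perfect matching for all
large $n$ if and only if \HC\ holds and
\[
\int_X\frac{d\mu(x)}{\int W(x,y)\,d\nu(y)}
+\int_Y\frac{d\nu(y)}{\int W(x,y)\,d\mu(x)}<\infty.
\]
By Theorem~\ref{th2}, the number of perfect matchings is then
$n!\,e^{-nH+o(n)}$, where $H<\infty$ is the infimum of $\int k\log(k/W)$
over the plans $k$ on $X\times Y$.

The conditions are independent. On $[0,1]^2$, the function $W(x,y)=x$
satisfies \HC\ but not \IC. The indicator function of
$[0,\frac12]^2\cup[\frac12,1]^2$ satisfies \IC\ but not \HC.
\end{ex}

We now compare the limit with the Monge-Kantorovich value.

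\begin{theorem}\label{th3}
Let $X,Y$ be standard Borel spaces and let $b:X\times Y\to\rmax$ be Borel.
Consider the following assertions.
\begin{itemize}
\item[(i)] No uncountable minor of $b$ is uniformly strongly regular.
\item[(ii)] $Bf$ is universally measurable for every function
$f:Y\to\rbar$.
\item[(iii)] $P^0_n\to V(b,\mu,\nu)$ a.s., for all marginals $\mu,\nu$ for
which \AC\ hold.
\item[(iv)] No uncountable minor of $b$ has a uniformly unique assignment.
\end{itemize}
Then {\rm (i)} and {\rm (ii)} are equivalent, and they imply {\rm (iii)}.
If $b$ is real valued, the four assertions are equivalent.
\end{theorem}

For a bounded kernel, (iii) concerns all marginals. The equivalence of (i)
and (iv) is an uncountable counterpart of the theorem of Butkovi\v{c} and
Hevery. Since (i) is symmetric in $X$ and $Y$, assertion (ii) holds for $b$
if and only if it holds for the transposed kernel. As suprema of lower
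semicontinuous functions are Borel, the three theorems give the following.

\begin{corollary}\label{c-lsc}
Let $X,Y$ be Polish spaces, and let $b:X\times Y\to\rmax$ be Borel and lower
semicontinuous in one of its variables. Then $P^0_n$ has a finite almost
sure limit if and only if \AC\ hold and $V(b,\mu,\nu)<+\infty$. The limit is
then $V(b,\mu,\nu)$.
\end{corollary}

\begin{ex}
Let $b(x,y)=-|x-y|^{-\alpha}$ on $\R^d$, with $\alpha>0$, and let
$\mu=\nu$. Condition \HC\ says that every atom of $\mu$ has mass less than
$1/2$. In that case $\mu$ charges two balls at a positive distance from each
other, so $\rho$ is bounded. Hence this condition on the atoms is necessary
and sufficient for the strong law.
\end{ex}

\begin{ex}
Let $b$ be the indicator function of $\{|x-y|\leq1\}$ on $\R^d\times\R^d$,
which is not lower semicontinuous. If $d=1$, every set $\{Bf>r\}$ is a union
of nondegenerate intervals, and so it is Borel. Hence
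$P^0_n\to V(b,\mu,\nu)$ for all marginals. If $d=2$, the points $x_s=(s,0)$
and $y_s=(s,1)$ define a uniformly strongly regular minor, and the same
statement is false.
\end{ex}

\begin{remark}
The last assertion of Theorem~\ref{th3} needs a restriction on $b$. The
kernel equal to $0$ on the diagonal of $[0,1]^2$ and to $-\infty$ elsewhere
violates (i). It satisfies (iii), because \AC\ force $\mu$ and $\nu$ to be
the same Dirac mass.
\end{remark}

\section{Completion of subplans. Proof of Theorem~\ref{th2}}
\label{sec-compl}

We first put \AC\ in a quantitative form which is inherited by the matrices
$B_n$.

\begin{definition}
Let $a>0$ and $L\geq16$, and let $\rho\geq1$ be any integrable weight on $X$
and on $Y$. A kernel $b$ is \NEW{$(\rho,a,L)$-expanding} if the following
properties hold, as well as those obtained by exchanging $X$ and $Y$.
\begin{itemize}
\item[(E1)] $(\nu\otimes\lambda)\{b(x,\cdot,\cdot)\geq-\rho(x)\}
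\geq1/(4\rho(x))$ for a.e.\ $x$.
\item[(E2)] $\int_A\rho\,d\mu\leq1/16$ whenever $\mu(A)\leq a$.
\item[(E3)] If $\mu(A)\geq a$, $\nu(A')\geq a$ and
$\mu(A)+\nu(A')\geq1-1/L$, then
$m\big((A\times A'\times U)\cap\{b\geq-L\}\big)\geq1/L$.
\end{itemize}
\end{definition}

\begin{proposition}\label{p-exp}
Assume \AC, and let $\rho$ be the isolation. There exist $a$ and $L$ such
that $b$ is $(\rho,a,L)$-expanding, and such that a.s., for all large $n$,
the same is true of $B_n$ with the weights $\rho(X_i)$ and $\rho(Y_j)$.
\end{proposition}
\begin{proof}
(E1) This holds for $b$ by definition. Let $N$ be a power of $2$. Given
$X_i$, the number of indices $j\leq N$ with $b_{ij}\geq-\rho(X_i)$ is
binomial, with mean at least $N/\rho(X_i)$. By Chernoff's bound, it is less
than $N/(2\rho(X_i))$ with probability at most $e^{-N/(8\rho(X_i))}$. The
probabilities that this happens for some $i\leq2N$ have a sum at most
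\[
\sum_{N=1,2,4,\dots}2N\int_Xe^{-N/(8\rho)}d\mu
\leq4\int_X\int_0^\infty e^{-t/(8\rho)}dt\,d\mu=32\int_X\rho\,d\mu<\infty.
\]
The Borel-Cantelli lemma, with $N\leq n\leq2N$, gives (E1) for $B_n$.

(E2) Choose $M$ such that $(\rho-M)^+$ has integral less than $1/32$ on $X$
and on $Y$, and let $a=1/(32M)$. Then (E2) holds for $b$. It holds for
$B_n$, when $n$ is large, by the strong law of large numbers.

(E3) For an integer $M\geq1$, let
$F_M(x,y)=\lambda\{b(x,y,\cdot)\geq-M\}$. We claim that there is an integer
$L_0$ such that, for all measurable $\phi:X\to[0,1]$ and $\psi:Y\to[0,1]$,
\begin{equation}\label{e-hall}
\int\phi\geq\frac a2,\quad\int\psi\geq\frac a2,\quad
\int\phi+\int\psi\geq1-\frac1{L_0}
\quad\Longrightarrow\quad\int F_{L_0}\phi\psi\geq\frac1{L_0}.
\end{equation}
Otherwise, take a counterexample for each value of $L_0$, and extract a
subsequence converging weakly in $L^2(\mu)\times L^2(\nu)$ to
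$(\phi,\psi)$. Each $F_M$ defines a compact operator, and $F_M$ increases
with $M$. Hence $\int F_M\phi\psi=0$ for all $M$. The sets $\{\phi>0\}$ and
$\{\psi>0\}$ then contradict \HC. This proves the claim, and (E3) for $b$
with $L=16L_0$.

Let $F=F_{L_0}$ and $\delta=1/(8L_0)$. Choose finite partitions of $X$ and
$Y$ into cells of positive measure, and a function $G$, constant on
products of cells, such that $\int|F-G|<\delta$. For
$I\subset\{1,\dots,n\}$, let the value of $\phi_I$ on a cell be the
proportion of elements of $I$ among the indices $i\leq n$ such that $X_i$
lies in this cell. Define $\psi_J$ in the same way. The frequencies of the
cells converge a.s. So, uniformly in $I$ and $J$, we have
$\int\phi_I=\#I/n+o(1)$, $\int\psi_J=\#J/n+o(1)$, and
\[
\frac1{n^2}\sum_{I\times J}G(X_i,Y_j)=\int G\phi_I\psi_J+o(1).
\]
Given $(X_i)$ and $(Y_j)$, the events $\{b_{ij}\geq-L_0\}$ are independent.
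Hoeffding's inequality, a union bound over the $4^n$ pairs $(I,J)$ and the
Borel-Cantelli lemma show that, a.s.\ and uniformly in $I$ and $J$,
\[
\frac1{n^2}\sum_{I\times J}\one_{\{b_{ij}\geq-L_0\}}
=\frac1{n^2}\sum_{I\times J}F(X_i,Y_j)+o(1)
\geq\int F\phi_I\psi_J-2\delta-o(1).
\]
In the last step we applied~\eqref{e-erg} to $|F-G|$. If $I$ and $J$ satisfy
the hypotheses of (E3) and $n$ is large, then~\eqref{e-hall} applies to
$\phi_I,\psi_J$, and the right hand side exceeds $1/L$.
\end{proof}

For an expanding kernel, the marginals can be perturbed at a controlled
price.

\begin{proposition}\label{p-flow}
Let $b$ be $(\rho,a,L)$-expanding, and set $\Gamma=7L+2\|\rho\|$. Let
$p:X\to[0,R]$ and $q:Y\to[0,R]$ be such that
\[
\int p=\int q,\qquad\int_X\rho p\,d\mu\leq\frac1L,\qquad
\int_Y\rho q\,d\nu\leq\frac1L.
\]
Then there is an admissible density $k$ with marginals $1+p$ and $1+q$ such
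that $J_h(k)\geq-\Gamma-2\log(1+R)$.
\end{proposition}
\begin{proof}
Let $\alpha=(1+p)\mu$ and $\beta=(1+q)\nu$. Their common mass is $1+\ell$,
with $\ell\leq1/L$. Consider the integrable function
\[
K=8(1+R)\big(L\one_{\{b\geq-L\}}+\rho(x)\one_{\{b\geq-\rho(x)\}}
+\rho(y)\one_{\{b\geq-\rho(y)\}}\big).
\]
A density $k\leq K$ with the required marginals exists as soon as
\begin{equation}\label{e-cut}
\int_{A\times A'\times U}K\geq\alpha(A)+\beta(A')-(1+\ell)
\quad\text{for all measurable }A,A'.
\end{equation}
This is Kellerer's criterion~\cite{Kel}. Indeed, for finite partitions of
$X$ and $Y$, the max-flow min-cut theorem gives a density $k\leq K$ whose
marginals have the correct integrals on the cells. One then refines the
partitions, using the weak compactness of $\{0\leq k\leq K\}$ in $L^1(m)$.

To check~\eqref{e-cut}, we may assume that its right hand side is positive.
This side equals $\alpha(A)-\beta(Y\setminus A')$. So it is at most
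$\alpha(A)$, and $\nu(Y\setminus A')\leq\alpha(A)$. Suppose that
$\mu(A)\leq a$. Then $\int_A\rho\,d\alpha\leq1/8$ by (E2), and (E1) gives
\[
\int_{A\times A'\times U}K\geq
2\int_A\big(1-4\rho(x)\,\nu(Y\setminus A')\big)\,d\alpha(x)\geq\alpha(A).
\]
The case $\nu(A')\leq a$ is symmetric. In the remaining case, (E3) applies,
because $\mu(A)+\nu(A')\geq\alpha(A)+\beta(A')-2\ell>1-\ell$. The left hand
side of~\eqref{e-cut} is then at least $8$, whereas $\alpha(A)\leq2$.

Let $k$ be the density so obtained, and let $w=L+\rho(x)+\rho(y)$. Where
$k>0$, we have $b\geq-w$ and $\log^+k\leq w+\log(8(1+R))$. Since $|k|\leq2$
and $\int wk\leq3L+\|\rho\|$, the density $k$ is admissible and
$J_h(k)\geq-6L-2\|\rho\|-2\log(8(1+R))$. This implies the stated bound.
\end{proof}

\begin{corollary}\label{c-compl}
Let $b$ be $(\rho,a,L)$-expanding, let $0<\varepsilon<1$, and let $k$ be a
simple subplan such that
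\begin{equation}\label{e-def}
\int_X\rho\,(1-k_X)\,d\mu+\int_Y\rho\,(1-k_Y)\,d\nu
<\frac{\varepsilon}{(1-\varepsilon)L}.
\end{equation}
Then
\begin{equation}\label{e-compl}
S_h(b)\geq(1-\varepsilon)J_h(k)
-\varepsilon\big(\Gamma+2\log(1/\varepsilon)\big).
\end{equation}
\end{corollary}
\begin{proof}
Apply Proposition~\ref{p-flow} with $R=(1-\varepsilon)/\varepsilon$,
$p=R(1-k_X)$ and $q=R(1-k_Y)$, to obtain a density $k'$. Then
$(1-\varepsilon)k+\varepsilon k'$ is an admissible plan, and $J_h$ is
concave.
\end{proof}

The subplans to be completed are provided by the following proposition,
which does not use \AC.

\begin{proposition}\label{p-sub}
{\rm (i)} If $\Lambda_h(b)$ is finite, there is a sequence of simple
subplans $k_r$ such that $|k_r|\to1$ and
$\liminf_rJ_h(k_r)\geq\Lambda_h(b)$.

{\rm (ii)} If $\Lambda_h(b)=+\infty$, then $J_h$ is not bounded from above
on the simple subplans.
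\end{proposition}
\begin{proof}
(i) Subtracting from $b$ a function $f+g$, with $f,g$ integrable, does not
change the simple densities. It decreases $\Lambda_h$ by $\int f+\int g$,
and it decreases the values of subplans with masses tending to $1$ by
amounts tending to this number. So we may assume that $N_h(b)\leq0$. Let
$D$ be the set of simple densities of mass $1$. By Property~\ref{p-weak},
$J_h\leq0$ on $D$. For bounded $f,g$ and $w=b-f-g$, we have
\begin{equation}\label{e-gibbs}
\sup_{k\in D}\Big(J_h(k)-\int(f+g)k\Big)\geq N_h(w).
\end{equation}
To see this, take $k$ proportional to $\one_{\{w>N_0(w)-1/M\}}$ if $h=0$, or
to $e^w\one_{\{|w|\leq M\}}$ if $h=1$, and let $M\to\infty$.

We claim that $(1,1,\Lambda_h(b))$ lies in the closure of the convex subset
\[
\set{(k_X,k_Y,t)}{k\in D,\;t\leq J_h(k)}
\]
of $L^1(\mu)\times L^1(\nu)\times\R$. Otherwise, the Hahn-Banach theorem
gives bounded $f,g$ and $s\geq0$ such that
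\[
\sup_{k\in D}\Big(sJ_h(k)-\int(f+g)k\Big)<s\Lambda_h(b)-\int f-\int g.
\]
As $J_h\leq0$ on $D$, this inequality survives a small increase of $s$. We
may thus assume that $s>0$, and then that $s=1$. With~\eqref{e-gibbs}, this
contradicts the definition of $\Lambda_h(b)$.

So, for every $\delta>0$, there is $k\in D$ with
$\|k_X-1\|_1+\|k_Y-1\|_1\leq\delta$ and $J_h(k)\geq\Lambda_h(b)-\delta$. The
function $k'=k/\max(1,k_X,k_Y)$ is a simple subplan, and $k''=k-k'$ has
mass
\[
|k''|\leq\int(k_X-1)^++\int(k_Y-1)^+\leq\delta.
\]
The superadditivity of $t\log t$ and Property~\ref{p-weak} give
\[
J_h(k)\leq J_h(k')+J_h(k'')\leq J_h(k')-h|k''|\log|k''|.
\]
Letting $\delta\to0$ proves (i).

(ii) Let $c_M=\min(b^+,M)$. The numbers $\Lambda_h(c_M)$ are finite and
nondecreasing in $M$. Suppose that they are bounded. Then there are
$f_M,g_M$ with $N_h(c_M-f_M-g_M)=0$ and with $\int f_M+\int g_M$ bounded
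from above. Since $c_M\geq0$, we have $N_h(-f_M)+N_h(-g_M)\leq0$. Moving a
constant from $f_M$ to $g_M$, we may assume that both terms are
nonpositive. Then $\int f_M^-\leq1$ and $\int g_M^-\leq1$, so that both
sequences are bounded in $L^1$.

By Koml\'os's theorem~\cite{Ko}, a bounded sequence in $L^1$ has a
subsequence whose Ces\`aro means converge a.e.\ to an integrable function.
We apply it on the disjoint union of $X$ and $Y$, and denote the limit by
$(f,g)$. The convexity and lower semicontinuity of $N_h$ give
$N_h(b^+-f-g)\leq0$, contrary to $\Lambda_h(b)=+\infty$.

Hence $\Lambda_h(c_M)\to+\infty$. By (i), we can find $M$ and a bounded
subplan $k$ for which $v=\int(c_Mk-hk\log k)$ is as large as we wish. The
set $\{b\leq0\}$ contributes at most $1/e$ to this integral, and
$b\geq c_M$ elsewhere. So the simple subplan $k\one_{\{0<b\leq M'\}}$ has
value at least $v-1$ for the kernel $b$, when $M'$ is large.
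\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Let $a$ and $L$ be given by Proposition~\ref{p-exp}. Fix
$\varepsilon_0\in(0,1)$ such that
$\|\rho\|<\varepsilon_0/((1-\varepsilon_0)L)$. For
$\varepsilon=\varepsilon_0$, every subplan satisfies~\eqref{e-def}. Taking
$k=0$, we get $\Lambda_h(b)\geq S_h(b)>-\infty$.

Now let $\varepsilon\in(0,1)$, and let $k$ be a simple subplan which
satisfies~\eqref{e-def} and whose marginals are bounded by a constant less
than $1$. Consider the matrix $(k(\omega_{ij}))_{i,j\leq n}$. Given $X_i$,
the entries of its $i$th row are bounded and independent, with mean
$k_X(X_i)$, and similarly for the columns. By Hoeffding's inequality and
the Borel-Cantelli lemma, this matrix is a.s.\ a subplan for $B_n$ when $n$
is large. By~\eqref{e-erg}, its value tends to $J_h(k)$. Likewise, the left
hand side of~\eqref{e-def} and the constant $\Gamma$, computed for $B_n$,
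tend to those computed for $b$. We may therefore apply
Corollary~\ref{c-compl} to $B_n$ as well as to $b$. With
Proposition~\ref{p-lower}, this gives a.s.
\[
\min\big(S_h(b),\,\liminf_nP^h_n\big)\geq(1-\varepsilon)J_h(k)
-\varepsilon\big(\Gamma+2\log(1/\varepsilon)\big).
\]

We apply this to the subplans of Proposition~\ref{p-sub}, multiplied by
constants less than $1$ and close enough to $1$. If $\Lambda_h(b)=+\infty$,
we take $\varepsilon=\varepsilon_0$, and the left hand side is $+\infty$. If
$\Lambda_h(b)$ is finite, we fix any $\varepsilon$. As $|k_r|\to1$ and
$\rho$ is integrable, $k_r$ satisfies~\eqref{e-def} for large $r$. Letting
$r\to\infty$ and then $\varepsilon\to0$ along a sequence, we see that the
left hand side is at least $\Lambda_h(b)$. Property~\ref{p-weak} and
Proposition~\ref{p-upper} give the reverse inequalities.

It remains to prove attainment when $\Lambda=\Lambda_h(b)$ is finite. Take a
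minimising sequence, normalised so that $N_h(b-f_r-g_r)=0$ and
$\int f_r=\int g_r\to\Lambda/2$. Let $R>0$ and $A\subset X$ satisfy
$R\|\rho\|\int_A\rho\,d\mu\leq1/L$. Proposition~\ref{p-flow} applies to
$p=R\one_A$ and to the constant $q=R\mu(A)$, which is at most $1$. By
Property~\ref{p-weak},
\[
-\Gamma-2\log(1+R)\leq\int f_r+(1+q)\int g_r+R\int_Af_r\,d\mu.
\]
Replacing $A$ by $A\cap\{f_r<0\}$, we obtain a constant $\Gamma'$,
independent of $r$, $R$ and $A$, such that
\[
\int_Af_r^-\,d\mu\leq\frac{\Gamma'+2\log(1+R)}R.
\]
With $R$ small and $A=X$, this shows that $(f_r)$ is bounded in $L^1$. With
$R$ large, it shows that $(f_r^-)$ is uniformly integrable. The same holds
for $(g_r)$. Let $(f,g)$ be given by Koml\'os's theorem. Then
$N_h(b-f-g)\leq0$, and Fatou's lemma gives $\int f+\int g\leq\Lambda$. So
$(f,g)$ is optimal and $N_h(b-f-g)=0$. When $h=1$,
differentiating~\eqref{e-dual} at $(f,g)$ in bounded directions shows that
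both marginals of $e^{b-f-g}$ equal $1$.
\end{proof}

\section{Isolated rows and cofactors: proof of Theorem~\ref{th1}}
\label{sec-nec}

Theorem~\ref{th2} shows that (iii) implies (ii), and (ii) implies (i).
Assume (i). It is enough to prove \AC, since Theorem~\ref{th2} then forces
$\Lambda_h(b)$ to be finite.

Suppose that $A$ and $A'$ violate \HC. The random walk
\[
Z_n=\sum_{i\leq n}\big(\one_A(X_i)+\one_{A'}(Y_i)-1\big)
\]
has bounded steps with nonnegative mean, which are equal to $1$ with
positive probability. So a.s.\ $Z_n>0$ for infinitely many $n$. For such an
$n$, every permutation matches some $X_i\in A$ with some $Y_j\in A'$, and
$P^h_n=-\infty$. This contradicts (i), so \HC\ holds.

To prove \IC, we need to control all the cofactors of a row at once. For
$j\leq n$, let $C_{n,j}$ be the value of $\per_h$ on the matrix obtained
from $B_n$ by deleting row $n$ and column $j$. Expanding along the last row
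gives, for both values of $h$,
\begin{equation}\label{e-lap}
\per_hB_n\leq\max_{j\leq n}\,(b_{nj}+C_{n,j}).
\end{equation}
By (i), there are integers $M\geq1$ and $n_0\geq2$ such that the increasing
events
\[
G_n=\{|\per_hB_N|\leq MN\text{ for all }N\geq n\}
\]
satisfy $\Prob(G_{n_0})\geq0.99$. Let $E_n=\{\max_{j\leq n}C_{n,j}>Mn\}$.

\begin{proposition}\label{p-cof}
The set $T=\set{n\geq n_0}{\Prob(E_n)\leq0.02}$ satisfies
$\sum_{n\notin T}1/n<\infty$.
\end{proposition}
\begin{proof}
Let $\theta_n=\Prob(G_n\setminus G_{n-1})$, so that $\sum_n\theta_n\leq1$.
Exchanging columns $j$ and $n$, where $j\leq n$, preserves the law of the
infinite matrix and the event $G_n$. It transforms $C_{n,j}$ into
$C_{n,n}=\per_hB_{n-1}$. Therefore
\[
\Prob\big(G_n\cap\{C_{n,j}>Mn\}\big)
=\Prob\big(G_n\cap\{\per_hB_{n-1}>Mn\}\big)\leq\theta_n.
\]
Summing over $j$, we get $\Prob(E_n)\leq0.01+n\theta_n$ for $n\geq n_0$. So
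$1/n\leq100\,\theta_n$ for all $n\geq n_0$ outside $T$.
\end{proof}

Suppose now that $\int_X\rho\,d\mu=+\infty$, the case of $Y$ being
symmetric. The sequence $p_n=\mu\{\rho>50Mn\}$ is nonincreasing and has an
infinite sum. By Cauchy's condensation test,
$\sum_n\min(p_n,1/n)=+\infty$. Proposition~\ref{p-cof} then shows that
$\sum_{n\in T}p_n=+\infty$. For $n\in T$, consider the event
\[
F_n=\{\rho(X_n)>50Mn\}\cap\{b_{nj}<-50Mn\text{ for all }j\leq n\}
\cap E_n^c.
\]
Given $X_n$ with $\rho(X_n)>50Mn$, each entry $b_{nj}$ is at least $-50Mn$
with probability less than $1/(50Mn)$. Moreover, $E_n$ is independent of
$X_n$. Hence $\Prob(F_n)\geq0.96\,p_n$. On the other hand,
$\Prob(F_n)\leq p_n$ and $\Prob(F_n\cap F_{n'})\leq p_np_{n'}$ for
$n\neq n'$. If $T'\subset T$ is finite and $s=\sum_{n\in T'}p_n>0$, the
Cauchy-Schwarz inequality gives
\[
\Prob\Big(\bigcup_{n\in T'}F_n\Big)\geq\frac{(0.96\,s)^2}{s+s^2}.
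\]
This exceeds $0.9$ when $s$ is large. But by~\eqref{e-lap}, we have
$\per_hB_n\leq-49Mn$ on $F_n$. So all the events $F_n$ are disjoint from
$G_{n_0}$, which has probability at least $0.99$. This contradiction proves
\IC, and completes the proof of Theorem~\ref{th1}.\qed

\section{Null sets and strongly regular minors: proof of
Theorem~\ref{th3}}\label{sec-minor}

We use the following theorem of Mycielski~\cite{My}. If $\kappa$ is an
atomless probability measure on a standard Borel space $Z$, and if
$\mathcal N\subset Z\times Z$ is $\kappa\otimes\kappa$-null, then there is
an uncountable Borel set $S\subset Z$ such that $(s,s')\notin\mathcal N$ for
all distinct $s,s'\in S$. It is usually stated for Lebesgue measure, to
which the general case reduces by the isomorphism theorem for measures.

\begin{proposition}\label{p-myc}
Let $(Z,\kappa)$ be a standard Borel probability space, let $t>0$, and let
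$x_z\in X$, $y_z\in Y$ and $\phi_z,\psi_z\in\R$ be Borel functions of
$z\in Z$. Suppose that
\begin{align*}
b(x_z,y_z)&\geq\phi_z+\psi_z+t&&\text{for all }z,\\
b(x_z,y_{z'})&\leq\phi_z+\psi_{z'}
&&\text{for $\kappa\otimes\kappa$-almost all }(z,z').
\end{align*}
Then $b$ has an uncountable minor which is uniformly strongly regular.
\end{proposition}
\begin{proof}
The null set on which the second inequality fails contains the diagonal, so
$\kappa$ is atomless. Let $S$ be given by Mycielski's theorem. On $S$,
replace $\phi_s$ by $b(x_s,y_s)-\psi_s$, which is at least $\phi_s+t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
(i)$\Rightarrow$(ii). Fix $f$ and a probability measure $\mu$ on $X$. The
function $Bf$ is the supremum of the Borel functions $b(\cdot,y)-r$, where
$(y,r)$ runs over $E=\set{(y,r)\in Y\times\R}{r\geq f(y)}$. We may assume
that $E$ is nonempty. Let $g:X\to\rbar$ be the $\mu$-essential supremum of
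this family, realised as the supremum of a countable subfamily. Then $g$ is
Borel and $g\leq Bf$. We show that $Bf=g$ $\mu$-a.e.

The set
\[
E'=\set{(y,r)\in Y\times\R}{b(\cdot,y)-r\leq g\quad\mu\text{-a.e.}}
\]
is Borel and contains $E$. Hence $\{Bf>g\}$ is covered by the projections
on $X$ of the Borel sets
\[
Z_{c,t}=\set{(x,y,r)}{(y,r)\in E',\;g(x)\leq c,\;b(x,y)\geq c+r+t},
\]
where $c$ and $t>0$ are rational. These projections are analytic. Suppose
that one of them has positive measure. The Jankov-von Neumann
theorem~\cite[Theorem~18.1]{Kec} gives a universally measurable section of
$Z_{c,t}$ over it. We thus get a probability measure $\kappa$ on $Z_{c,t}$
whose marginal on $X$ is absolutely continuous with respect to $\mu$. For
each $(x',y',r')\in Z_{c,t}$ and $\kappa$-almost every $(x,y,r)$, we have
$b(x,y')\leq g(x)+r'\leq c+r'$. Proposition~\ref{p-myc}, with $\phi=c$ and
$\psi=r$, contradicts (i).

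(ii)$\Rightarrow$(i). Consider a uniformly strongly regular minor as in
Definition~\ref{d-minor}. The map $s\mapsto y_s$ is injective, since
$y_s=y_{s'}$ with $s\neq s'$ would give both $\psi_{s'}\geq\psi_s+t$ and
$\psi_s\geq\psi_{s'}+t$. Let $\kappa$ be an atomless probability measure on
$S$, and let $S_0\subset S$ be a set which is not $\kappa$-measurable. Put
$f(y_s)=\psi_s$ for $s\in S_0$, and $f=+\infty$ elsewhere. Then
$Bf(x_s)=\phi_s$ for $s\in S_0$, and $Bf(x_s)\leq\phi_s-t$ for
$s\notin S_0$. So $Bf$ is not measurable for the image of $\kappa$ under
$s\mapsto x_s$.

(i)$\Rightarrow$(iii). By Theorem~\ref{th2}, $P^0_n$ tends a.s.\ to
$\Lambda_0(b)=S_0(b)\leq V(b,\mu,\nu)$. Suppose that the inequality is
strict. Then there are integrable Borel functions $f,g$ with $b\leq f+g$
$\mu\otimes\nu$-a.e., and a measure $\pi$ with marginals $\mu,\nu$ such that
$\int b\,d\pi>\int f+\int g$. For some $t>0$, the set $Z=\{b\geq f+g+t\}$
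has positive $\pi$-measure. Let $\kappa=\pi(\cdot\mid Z)$. If $(x,y)$ and
$(x',y')$ are independent with law $\kappa$, the law of $(x,y')$ is
absolutely continuous with respect to $\mu\otimes\nu$.
Proposition~\ref{p-myc}, with $\phi=f(x)$ and $\psi=g(y)$, contradicts (i).

We have already observed that (iv) implies (i). It remains to prove that
(iii) implies (iv) when $b$ is real valued. Consider an uncountable minor
satisfying~\eqref{e-gap}. Choose an atomless probability measure $\kappa$ on
$S$, carried by a set on which $b(x_s,y_s)$ is bounded. Choose an integer
$M\geq2$ such that the set $\set{(s,s')}{b(x_s,y_{s'})<-M}$ has
$\kappa\otimes\kappa$-measure at most $1/32$. Let $S'$ be the set of points
at which both sections of this set have measure at most $1/4$. By Markov's
inequality, $\kappa(S')\geq3/4$. Let $\kappa'=\kappa(\cdot\mid S')$, and let
$\mu$ and $\nu$ be its images under $s\mapsto x_s$ and $s\mapsto y_s$. For
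these marginals, $\rho\leq M$ a.e., so that \AC\ hold.

Let $s_1,s'_1,s_2,s'_2,\dots$ be independent with law $\kappa'$. They are
a.s.\ distinct. Each of the matrices $(b(x_{s_i},y_{s'_j}))$ and
$(b(x_{s'_i},y_{s_j}))$ has the law of $(b_{ij})$. Optimal assignments of
their leading $n\times n$ blocks form together a permutation of
$\{s_1,s'_1,\dots,s_n,s'_n\}$ without fixed points. We apply~\eqref{e-gap}
to it, divide by $2n$, and use Theorem~\ref{th2}. This gives
\[
\lim_nP^0_n\leq\int_Sb(x_s,y_s)\,d\kappa'(s)-t<V(b,\mu,\nu)\quad\text{a.s.},
\]
so that (iii) fails.
\end{proof}

\begin{thebibliography}{HSM}

\bibitem[AGK]{AGK} M.~Akian, S.~Gaubert, and V.~Kolokoltsov, \emph{The
optimal assignment problem for a countable state space}, Contemp. Math.
\textbf{495} (2009), arXiv:0812.4866.

\bibitem[ASW]{ASW} S.~Artstein-Avidan, S.~Sadovsky, and K.~Wyczesany,
\emph{Optimal measure transportation with respect to non-traditional
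costs}, arXiv:2104.04838.

\bibitem[BLS]{BLS} M.~Beiglb\"ock, C.~L\'eonard, and W.~Schachermayer,
\emph{A general duality theorem for the Monge-Kantorovich transport
problem}, Studia Math. \textbf{209} (2012).

\bibitem[BIP]{BIP} J.~Bochi, G.~Iommi, and M.~Ponce, \emph{The scaling mean
and a law of large permanents}, Adv. Math. \textbf{292} (2016).

\bibitem[Br]{Br} L.~M. Bregman, \emph{Some properties of nonnegative
matrices and their permanents}, Soviet Math. Dokl. \textbf{14} (1973).

\bibitem[BH]{BH} P.~Butkovi\v{c} and F.~Hevery, \emph{A condition for the
strong regularity of matrices in the minimax algebra}, Discrete Appl. Math.
\textbf{11} (1985).

\bibitem[Eg]{Eg} G.~P. Egorychev, \emph{The solution of van der Waerden's
problem for permanents}, Adv. Math. \textbf{42} (1981).

\bibitem[Fa]{Fa} D.~I. Falikman, \emph{Proof of the van der Waerden
conjecture regarding the permanent of a doubly stochastic matrix}, Math.
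Notes \textbf{29} (1981).

\bibitem[GHP]{GHP} F.~Garbe, J.~Hladk\'y, and S.~Piga, \emph{Hamiltonicity
of inhomogeneous random graphs}, preprint.

\bibitem[HHP]{HHP} J.~Hladk\'y, P.~Hu, and D.~Piguet, \emph{Tilings in
graphons}, European J. Combin. \textbf{93} (2021).

\bibitem[HSM]{HSM} S.~Hundrieser, T.~Staudt, and A.~Munk, \emph{Empirical
optimal transport between different measures adapts to lower complexity},
arXiv:2202.10434.

\bibitem[Ka]{Ka} O.~Kallenberg, \emph{Probabilistic symmetries and
invariance principles}, Springer, 2005.

\bibitem[Kec]{Kec} A.~S. Kechris, \emph{Classical descriptive set theory},
Springer, 1995.

\bibitem[Kel]{Kel} H.~G. Kellerer, \emph{Funktionen auf Produktr\"aumen mit
vorgegebenen Marginal-Funktionen}, Math. Ann. \textbf{144} (1961).

\bibitem[Ko]{Ko} J.~Koml\'os, \emph{A generalization of a problem of
Steinhaus}, Acta Math. Acad. Sci. Hungar. \textbf{18} (1967).

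\bibitem[Kr]{Kr} U.~Krengel, \emph{Ergodic theorems}, de Gruyter, 1985.

\bibitem[MN]{MN} T.~Manole and J.~Niles-Weed, \emph{Sharp convergence rates
for empirical optimal transport with smooth costs}, arXiv:2106.13181.

\bibitem[My]{My} J.~Mycielski, \emph{Algebraic independence and measure},
Fund. Math. \textbf{61} (1967).

\bibitem[RRS]{RRS} V.~R\"odl, A.~Ruci\'nski, and E.~Szemer\'edi, \emph{A
Dirac-type theorem for $3$-uniform hypergraphs}, Combin. Probab. Comput.
\textbf{15} (2006).

\bibitem[Si]{Si} R.~Sinkhorn, \emph{A relationship between arbitrary
positive matrices and doubly stochastic matrices}, Ann. Math. Statist.
\textbf{35} (1964).

\bibitem[So]{So} G.~W. Soules, \emph{New permanental upper bounds for
nonnegative matrices}, Linear Multilinear Algebra \textbf{51} (2003).

\bibitem[SH]{SH} T.~Staudt and S.~Hundrieser, \emph{Convergence of empirical
optimal transport in unbounded settings}, arXiv:2306.11499.

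\bibitem[VZP]{VZP} A.~M. Vershik, P.~B. Zatitskiy, and F.~V. Petrov,
\emph{Virtual continuity of measurable functions and its applications},
Russian Math. Surveys \textbf{69} (2014).

\bibitem[Vi]{Vi} C.~Villani, \emph{Optimal transport. Old and new},
Springer, 2009.

\end{thebibliography}

\end{document}
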